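\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Ph}{\widehat{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Ed}{\mathcal E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Global Approximation of Euclidean Wasserstein Chance Constrained Programs with Arbitrarily Many Common-Norm Rows and a Log-Concave Reference}
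\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider joint chance constraints over a type-1 Wasserstein ball with the Euclidean ground metric. The decision ranges over a polytope and multiplies a random vector in $\R^m$, and the $I$ rows have a common Euclidean norm. The reference is any log-concave distribution with known mean and covariance that can be sampled, together with its Gaussian reweightings. We give a randomized algorithm whose output is feasible at risk level $\varepsilon\le1/2$ and costs no more, up to a tolerance, than the global optimum at any fixed level below an explicit number $\psi(\varepsilon)=\varepsilon-(1+o(1))\varepsilon^2/(4\log(1/\varepsilon))$. This loss does not depend on $I$. If the radius is a fixed fraction of the largest standard deviation, the algorithm solves $(2m)^{\mathrm{polylog}(I)}$ convex quadratic programs. The main tool is a Gaussian approximation theorem for maxima of log-concave linear forms that holds uniformly over decisions. We also show that reaching any constant fraction of $\varepsilon$ is NP-hard if the row norms are only nearly equal, if the ground metric is $\ell_1$ or $\ell_\infty$, or if the radius is polynomially small in $I$. Reaching a level above $\psi(\varepsilon)$ is NP-hard for small constant radii.
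\par\medskip\noindent\textbf{Keywords:} Joint Chance Constraints, Wasserstein Ambiguity, Log-Concavity, Approximation Algorithms, Stein Kernels
\end{abstract}

\section{Introduction}\label{sec:intro}
A joint chance constraint asks that many uncertain inequalities hold together with high probability. Its distributionally robust version asks this of every distribution near a reference distribution $\Ph$ on $\R^m$. The resulting program (DRCCP) is
\begin{equation}\label{eq:drccp}
v^*(\varepsilon,\theta)=\inf_{x\in\X}\Big\{c^\top x\colon \inf_{\Pr\colon W(\Pr,\Ph)\le\theta}\Pr\{g(x,\xi)\le0\}\ge1-\varepsilon\Big\},
\end{equation}
where $g=\max_{i\in[I]}g_i$ and $g_i(x,\xi)=a_i(x)^\top\xi-b_i(x)$. Here $\X\subseteq\R^n$ is a nonempty polytope given by inequalities, the maps $a_i$ and $b_i$ are affine, and $W$ is the type-1 Wasserstein distance for the ground metric $\ell_p$. A decision that satisfies the constraints of~\eqref{eq:drccp} is \emph{feasible at} $(\varepsilon,\theta)$.

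\citet{WJS} recently proposed a sequential convex approximation (SCA) method for DRCCPs whose rows have a common dual norm. Under a constraint qualification, its cluster points are critical points. We ask how closely a sequence of convex programs can approach the \emph{global} optimum in this class when $I$ is large. Our positive results use two assumptions.

\begin{assumption}\label{as:norm}
The ground metric is Euclidean ($p=2$), and $|a_i(x)|=|a_1(x)|$ for all $x\in\X$ and $i\in[I]$, where $|\cdot|$ is the Euclidean norm.
\end{assumption}

\begin{assumption}\label{as:lc}
The distribution $\Ph$ is log-concave, and its mean and covariance are given. We can sample from $\Ph$ and, for $y\in\R^m$ and $\eta>0$, from the distribution $\Ph_{y,\eta}(d\xi)\propto\exp(-|\xi-y|^2/(2\eta^2))\,\Ph(d\xi)$.
\end{assumption}

Assumption~\ref{as:norm} covers the standard model with a random technology matrix, in which row $i$ reads $\xi_i^\top x\le b_i(x)$ and $\xi=(\xi_1,\dots,\xi_I)$. The entries may be skewed and dependent, within rows and across rows. Each $\Ph_{y,\eta}$ is log-concave, so general log-concave samplers \citep{LV} apply when the density can be evaluated. Empirical reference distributions are not covered.

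For an integrable random variable $M$, define the \emph{transport budget}
\begin{equation}\label{eq:Theta}
\Theta_\varepsilon(M)=\int_0^\infty\big(\varepsilon-\Pr\{M>-s\}\big)_+\,ds=\max_{t\ge0}\big\{\varepsilon t-\E\min\{t,(t+M)_+\}\big\}.
\end{equation}
The two expressions agree because $\Pr\{M>-s\}$ is nondecreasing in $s$. We use the following known criterion (\citealp{Xie,CKW}; see \citealp{SJ} for general $\Ph$). If $\theta>0$, all $a_i(x)\ne0$, and $\xi\sim\Ph$, then $x\in\X$ is feasible at $(\varepsilon,\theta)$ if and only if
\begin{equation}\label{eq:crit}
\Theta_\varepsilon\Big(\max_{i\in[I]}\frac{g_i(x,\xi)}{\|a_i(x)\|_{p^*}}\Big)\ge\theta,\qquad\text{where }\frac1p+\frac1{p^*}=1.
\end{equation}

\subsection{Literature Review}
With an empirical reference, problem~\eqref{eq:drccp} has exact mixed-integer formulations \citep{Xie,CKW}. Scalable alternatives include the conditional value-at-risk (CVaR) approximation \citep{NS}, its refinements \citep{JX,CJ}, and difference-of-convex methods \citep{HYZ,WJS}. The general guarantees for these alternatives concern feasibility, stationarity, or improvement over CVaR.

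Global guarantees are known in special cases. If $\Ph$ is log-concave and the $a_i$ do not depend on $x$, the feasible set is convex, by \citet{Prekopa} for $\theta=0$ and by \citet{SJ} for $\theta>0$. When the decision multiplies $\xi$, convexity holds for one row under symmetry assumptions \citep{LLS,SJ} and for two-sided Gaussian constraints \citep{LBV}. Joint constraints with a random matrix go back to \citet{MW} and are nonconvex in general. For one row with independent coefficients, \citet{DDDMS} and \citet{De} obtain approximation schemes for storage and knapsack problems. They enumerate a few large coordinates and treat the rest as Gaussian. This is the closest precedent for our strategy. We know of no earlier subexponential algorithm that reaches a constant fraction of $\varepsilon$ under Assumptions~\ref{as:norm} and~\ref{as:lc}.

We rely on the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture by \citet{BKL}, which builds on a criterion of Song and Zhang. We also borrow several techniques. Comparing maxima by interpolation and Stein kernels is due to \citet{CCK} and \citet{FK}. \citet{CFP} construct Stein kernels from a Poisson equation, and \citet{Chatterjee} controls their fluctuations by Hessians. Our Markov chain is the proximal sampler \citep{LST,CCSW}. The random centers come from the proof of the dual Sudakov inequality \citep{LT}, in the spirit of \citet{Eldan}. The search is bounded by an energy increment argument, as in \citet{FKan}.

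\subsection{Motivation}
We measure conservatism by the risk level that a method gives up. On this scale the CVaR approximation can lose an unbounded factor.

\begin{example}
Let $\varepsilon,\mu\in(0,1/2]$, let $\xi_1$ be standard exponential, and let $\xi_2=0$. Consider a decision with $g=\max\{\xi_1+\log(\varepsilon\mu),\,\xi_2-\mu\}$. For $0\le s\le\mu$ we have $\Pr\{g>-s\}=\varepsilon\mu e^s\le2\varepsilon\mu$. By~\eqref{eq:crit}, the decision is feasible at $(3\varepsilon\mu,\varepsilon\mu^2)$. Yet $\mathrm{CVaR}_{1-\varepsilon}(g)=\mu(e^\mu-1)>0$. So the CVaR approximation rejects the decision at the much larger level $\varepsilon$, for every radius.
\end{example}

The problem becomes convex if we freeze the coefficient vector $a=a_1(x)$ and vary only the right-hand sides. But a Euclidean net of candidate vectors $a$ is exponentially large. We therefore do not try to get close to the optimal vector $a^*$. We look for an $a$ such that the difference $a^*-a$ acts on all rows like independent Gaussian noise. Removing such noise can raise the risk only slightly.

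The difficulty is the number of rows. The maximum of $I$ exponential variables is decided by events of probability about $1/I$, so the noise must look Gaussian that far into the tails. An error bound polynomial in $I$ would make the search exponential. We need one that is polylogarithmic in $I$.

\subsection{Summary of Contributions}
Let $\sigma>0$ satisfy $\sigma\ge\theta$ and $\Cov(\Ph)\preceq\sigma^2\Id$. With $G_0$ standard normal, define
\[
\psi(r)=\inf_{s\ge0}\E\big(1-(1-r)e^{sG_0}\big)_+,\qquad r\in[0,1).
\]
Appendix~\ref{app:psi} shows that $\varepsilon-\psi(\varepsilon)\sim\varepsilon^2/(4\log(1/\varepsilon))$ as $\varepsilon\to0$.
\begin{itemize}
\item[(i)] Let Assumptions~\ref{as:norm} and~\ref{as:lc} hold, with $\varepsilon\le1/2$ fixed and $\theta>0$. We compute a decision that is feasible at $(\varepsilon,\theta)$ and costs at most $v^*(\psi(\varepsilon)-\Delta,\theta)$, up to a tolerance. Apart from polynomial factors, the work is
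\[
(2m)^{O(\Lambda^{10})},\qquad \Lambda=\frac{\sigma(1+\log I)}{\theta\Delta}
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This is quasi-polynomial when $\sigma/(\theta\Delta)$ is polylogarithmic in the input size.
\item[(ii)] Under the same assumptions, we construct a seminorm that measures the non-Gaussian effect of a change in $a$ on all rows at once. A random center is close to any given $a^*$ in this seminorm with inverse quasi-polynomial probability (Theorem~\ref{thm:clt}).
\item[(iii)] The hypotheses mark a boundary of tractability. If the common norm, the Euclidean metric, or the size of the radius is relaxed as in Theorem~\ref{thm:hard}, then reaching any constant fraction of $\varepsilon$ is NP-hard. Within the hypotheses, reaching a level above $\psi(\varepsilon)$ is NP-hard for small constant radii (Proposition~\ref{prop:psi}).
\end{itemize}
These are complexity results. The exponents are large, and we make no claim of practical efficiency. We do not know whether polynomial time is possible for unbounded $I$.

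\medskip\noindent\textbf{Organization.} Section~\ref{sec:noise} proves the Gaussian approximation. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:hard} gives the lower bounds. The appendices contain the sampling arguments and the expansion of $\psi$.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{L^q}$ for moment norms, $e_l$ for coordinate vectors, and $\one$ for the all-ones vector. For a vector $y$, $\max(y)$ is its largest entry. For scalar random variables, $W(M,M')$ is the supremum of $\E f(M)-\E f(M')$ over 1-Lipschitz $f$. \emph{Work} counts samples, real arithmetic operations, and convex quadratic programs (QPs). Constants in $O(\cdot)$ depend at most on $\varepsilon$, except in Appendix~\ref{app:psi}, where they are absolute.

\section{Freezing the Coefficient Vector}\label{sec:noise}
Assumptions~\ref{as:norm} and~\ref{as:lc} hold throughout Sections~\ref{sec:noise} and~\ref{sec:alg}, and $\varepsilon\in(0,1/2]$. After translating $\xi$, dividing it by $\sigma$, and adjusting $b$ and $\theta$, we may assume
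\[
\E\xi=0,\qquad\Cov(\xi)\preceq\Id,\qquad\theta\le\sigma=1.
\]

There are matrices $U_i$ with $\|U_i\|\le1$ and $a_i(x)=U_ia_1(x)$ on $\X$. To see this, write $a_i(x)=A_i(1,x)$ with $A_i$ linear. The polynomial $|a_i(x)|^2-|a_1(x)|^2$ vanishes on the affine hull of $\X$. Hence $|A_iz|=|A_1z|$ on the span of $\{(1,x)\colon x\in\X\}$. So $A_1z\mapsto A_iz$ is a well-defined linear isometry, and we extend it by zero on the orthogonal complement of its domain. For $a\in\R^m$ and $\beta\in\R^I$, put
\[
Y(a)=\big((U_ia)^\top\xi\big)_{i\in[I]},\qquad\Theta_\varepsilon(a,\beta)=\Theta_\varepsilon\big(\max(Y(a)-\beta)\big).
\]
This function is positively homogeneous in $(a,\beta)$ and nondecreasing in $\beta$. The second expression in~\eqref{eq:Theta} gives
\begin{equation}\label{eq:lip}
|\Theta_\varepsilon(M)-\Theta_\varepsilon(M')|\le W(M,M'),\qquad
\Theta_\varepsilon(a,t\one)\ge\varepsilon t-\sqrt I\quad(|a|\le1,\ t\ge0),
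\end{equation}
where we used $\E\|Y(a)\|_\infty^2\le I$.

\subsection{The Effect of Independent Gaussian Noise}
Part (i) of the next lemma follows the convexity argument of \citet{SJ}.

\begin{lemma}\label{lem:noise}
Fix $a\in\R^m$.
\begin{itemize}
\item[(i)] The function $\beta\mapsto\Theta_\varepsilon(a,\beta)$ is log-concave.
\item[(ii)] If $Z\in\R^I$ is centered Gaussian and independent of $\xi$, then for every $\beta$,
\[
\Theta_\varepsilon(a,\beta)\ge\Theta_{\psi(\varepsilon)}\big(\max(Y(a)+Z-\beta)\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The function $F(u)=\Pr\{Y(a)\le u\}$ is log-concave. So is $(F-1+\varepsilon)_+$, because $z\mapsto\log(e^z-1+\varepsilon)$ is concave and increasing on its domain. We have $\Theta_\varepsilon(a,\beta)=\int_0^\infty(F(\beta-s\one)-1+\varepsilon)_+\,ds$. Marginals of log-concave functions are log-concave \citep{Prekopa}, which proves (i).

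The function $\psi$ is nondecreasing, and $r/2\le\psi(r)\le r$. It is also 1-Lipschitz. Indeed, for $r<r'$ and $w=(1-r')/(1-r)$, convexity gives $e^z\le we^{z/w}+1-w$. Hence
\[
1-(1-r')e^{z/w}\le1-(1-r)e^z+(r'-r).
\]
Taking $z=sG_0$, positive parts and expectations gives $\psi(r')\le\psi(r)+r'-r$.

For (ii), by~\eqref{eq:lip} we may assume that $Z$ is nondegenerate. Fix $u$, and let $r=1-F(u)$ and $r_Z=1-\E F(u-Z)$. It suffices to prove
\begin{equation}\label{eq:level}
(\psi(\varepsilon)-r_Z)_+\le(\varepsilon-r)_+
\end{equation}
and integrate along $u=\beta-s\one$. If $u$ is interior to the convex set $\{F>0\}$, then $\log F$ has a supergradient $z$ at $u$. Thus $F(u-Z)\le\min\{1,(1-r)e^{-z^\top Z}\}$, and so $r_Z\ge\psi(r)$. Now~\eqref{eq:level} follows because $\psi$ is nondecreasing and 1-Lipschitz. Otherwise $\{F>0\}$ lies in a halfspace whose boundary contains $u$. Then $r_Z\ge1/2\ge\psi(\varepsilon)$, and the left side of~\eqref{eq:level} is zero.
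\end{proof}

\subsection{A Uniform Gaussian Approximation for Many Rows}
The KLS theorem \citep[Theorem~1.1]{BKL} provides a universal constant $K\ge1$ such that
\begin{equation}\label{eq:kls}
\Var f(X)\le K\,\|\Cov(X)\|\,\E|\nabla f(X)|^2
\end{equation}
for every log-concave $X$ and every locally Lipschitz, square-integrable $f$. For a degenerate law we apply it on the affine hull of the support. Given an accuracy $\delta\in(0,1]$, set
\begin{gather*}
\ell=1+\log I,\qquad\Lambda=\frac\ell\delta,\qquad\eta=\frac{\delta}{48\ell},\qquad\gamma=\frac{\delta\eta}{3200\sqrt K\,\ell},\\
T=\big\lceil2K\eta^{-2}\log(4I/\gamma)\big\rceil,\qquad A=2\eta T+1.
\end{gather*}
Then $1/\gamma=O(\Lambda^2)$ and $A=O(\Lambda^2)$. Let $q$ be the power of two in $[2\ell,4\ell)$. Let $\zeta=\xi+\eta G$, where $G$ is an independent standard Gaussian vector. Its law $\nu$ is log-concave, with covariance $\Sigma\preceq2\,\Id$.

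\begin{theorem}\label{thm:clt}
With work $(2m)^{O(\Lambda^2)}$ one can compute $s_0>0$ and linear maps $\widehat H_1,\dots,\widehat H_S$ from $\R^m$ to symmetric $m\times m$ matrices such that, with probability at least $0.9$, the seminorm
\[
N(d)=\max_{i\in[I],\,k\in[S]}\big\|\widehat H_k[U_id]\big\|
\]
satisfies $N(d)\le A|d|$ and has the following properties.
\begin{itemize}
\item[(i)] If $a^\circ$ is centered Gaussian with covariance $s_0^2\Id$, then for each $|a^*|\le1$,
\[
\Pr\{N(a^*-a^\circ)\le\gamma\}\ge p_0:=\tfrac12(4mSI)^{-A^2/\gamma^2}\ge(2m)^{-O(\Lambda^{10})}.
\]
\item[(ii)] Let $|a|,|a^*|\le1$, and suppose that $d=a^*-a$ satisfies
\begin{equation}\label{eq:freeze}
N(d)\le3\gamma,\qquad\max_{i,j\in[I]}\big|(U_id)^\top\Sigma\,U_ja\big|\le\gamma.
\end{equation}
Then there is a centered Gaussian vector $Z$, independent of $\xi$, such that
\[
W\big(\max(Y(a^*)-\beta),\ \max(Y(a)+Z-\beta)\big)\le\delta/4\qquad\text{for all }\beta\in\R^I.
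\]
\end{itemize}
\end{theorem}

Note that $d$ need not be short in the Euclidean norm. Together with~\eqref{eq:lip} and Lemma~\ref{lem:noise}, part (ii) shows that~\eqref{eq:freeze} implies
\begin{equation}\label{eq:key}
\Theta_\varepsilon(a,\beta)\ge\Theta_{\psi(\varepsilon)}(a^*,\beta)-\delta/4\qquad\text{for all }\beta\in\R^I.
\end{equation}

We build $N$ from an approximate Stein kernel for $\nu$. The conditional law of $\xi$ given $\zeta=y$ is $\Ph_{y,\eta}$, and we write $\E_y$ for its expectation. Define
\[
(\sQ f)(x)=\E f(x+\eta G),\qquad(\sP f)(y)=\E_y(\sQ f)(\xi).
\]
Thus $\sP$ is the transition operator of a Markov chain with stationary law $\nu$. With $f_u(y)=u^\top y$, put
\[
\varphi_u=\sum_{t=0}^{T-1}\sP^tf_u,\qquad H_y[u]=\eta^2\nabla^2\varphi_u(y).
\]
Both are linear in $u$. The main point of the next lemma is that the bound in (i) is free of the dimension and holds at \emph{every} $y$. This is what allows moments of order $\log I$.

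\begin{lemma}\label{lem:stein}
\begin{itemize}
\item[(i)] For all $y$ and all unit vectors $w$, we have $\sum_{l=1}^m|H_y[e_l]w|^2\le(2\eta T)^2$.
\item[(ii)] For each $u$ there are a random vector $\tau_u$ and a random variable $r_u$ such that
\begin{equation}\label{eq:stein}
\E[u^\top\zeta\,f(\zeta)]=\E[\tau_u^\top\nabla f(\zeta)]+\E[r_uf(\zeta)]
\end{equation}
for all smooth Lipschitz $f$. For $|u|\le2$ and $|w|\le1$ they satisfy
\[
\|r_u\|_{L^2}\le\frac{\gamma}{\sqrt2\,I},\qquad
\|w^\top(\tau_u-\E\tau_u)\|_{L^q}\le q\sqrt{2K}\,\big(\E\|H_\zeta[u]\|^q\big)^{1/q}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Part 1: the Hessian bound.} The law $\Ph_{y,\eta}$ is $\eta^{-2}$-strongly log-concave. By the inequality of \citet{BL},
\begin{equation}\label{eq:bl}
\Var_yf\le\eta^2\,\E_y|\nabla f|^2.
\end{equation}
Let a bar denote centering under $\E_y$. For Lipschitz $f$, differentiation under the integral gives
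\[
\nabla_y\E_yf=\eta^{-2}\E_y[\bar f\,\bar\xi],\qquad\nabla_y^2\E_yf=\eta^{-4}\E_y[\bar f\,\bar\xi\bar\xi^\top].
\]
By the first formula, \eqref{eq:bl} and Cauchy--Schwarz, $f\mapsto\E_yf$ does not increase Lipschitz constants. Neither does $\sQ$, and hence neither does $\sP$.

Fix $t\ge1$ and define $F\colon\R^m\to\R^m$ by $F_l=\sQ\sP^{t-1}f_{e_l}$. Each $u^\top F$ is $|u|$-Lipschitz, so the Jacobian satisfies $\|DF\|\le1$. Moreover,
\begin{equation}\label{eq:hess}
M_l:=\nabla^2\sP^tf_{e_l}(y)=\eta^{-4}\E_y[\bar F_l\,\bar\xi\bar\xi^\top].
\end{equation}
Let $J$ be a matrix of Frobenius norm one. The gradient of $\bar F^\top J\bar\xi$ is $DF^\top J\bar\xi+J^\top\bar F$. By~\eqref{eq:bl}, both $\xi$ and $F$ have covariance at most $\eta^2\Id$ under $\E_y$. So this gradient has $L^2$ norm at most $2\eta$, and~\eqref{eq:bl} gives $\Var_y(\bar F^\top J\bar\xi)\le4\eta^4$. Consequently
\[
\sum_{l,j}J_{lj}(M_lw)_j=\eta^{-4}\Cov_y\big(w^\top\xi,\ \bar F^\top J\bar\xi\big)\le2/\eta.
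\]
Maximizing over $J$ gives $(\sum_l|M_lw|^2)^{1/2}\le2/\eta$. The term $t=0$ has zero Hessian. Summing over $t$ and multiplying by $\eta^2$ proves (i).

\textbf{Part 2: the identity.} In $L^2(\nu)$ we have $\langle f,\sP\varphi\rangle=\E[\sQ f(\xi)\sQ\varphi(\xi)]$, so $\sP$ is self-adjoint and positive semidefinite. Since $\eta\nabla\sQ f(x)=\E[Gf(x+\eta G)]$, Bessel's inequality gives $\eta^2|\nabla\sQ f(x)|^2\le\Var f(x+\eta G)$. For centered Lipschitz $f$, inequality~\eqref{eq:kls} then yields
\[
\langle f,\sP f\rangle=\Var\sQ f(\xi)\le K\eta^{-2}\big(\langle f,f\rangle-\langle f,\sP f\rangle\big).
\]
Hence $\sP$ has norm at most $K/(K+\eta^2)\le e^{-\eta^2/(2K)}$ on centered functions. So $r_u=\sP^Tf_u(\zeta)$ satisfies $\|r_u\|_{L^2}\le\sqrt2|u|\gamma/(4I)$.

Let $G'$ be an independent copy of $G$, and let $\zeta_s=\xi+\eta(sG+\sqrt{1-s^2}\,G')$. Each $\zeta_s$ has law $\nu$. We have $f_u-\sP^Tf_u=\varphi_u-\sP\varphi_u$. The Gaussian covariance identity, applied conditionally on $\xi$, gives
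\[
\langle f,\varphi_u-\sP\varphi_u\rangle=\E\Cov\big(f(\zeta),\varphi_u(\zeta)\mid\xi\big)=\eta^2\int_0^1\E\big[\nabla\varphi_u(\zeta_s)^\top\nabla f(\zeta)\big]\,ds.
\]
This is~\eqref{eq:stein} with $\tau_u=\eta^2\int_0^1\nabla\varphi_u(\zeta_s)\,ds$.

\textbf{Part 3: the moment bound.} Let $f$ be Lipschitz and centered under $\nu$. For $j\ge4$, apply~\eqref{eq:kls} to $|f|^{j/2}$ and use H\"older's inequality to get
\[
\|f\|_{L^j}^2\le\|f\|_{L^{j/2}}^2+2K(j^2/4)\|\nabla f\|_{L^j}^2.
\]
Sum this over $j=4,8,\dots,q$ and use~\eqref{eq:kls} for $j=2$. The result is $\|f\|_{L^q}\le q\sqrt{2K}\|\nabla f\|_{L^q}$. Apply it to the centered version of $\eta^2w^\top\nabla\varphi_u$, whose gradient at $y$ is $H_y[u]w$. Minkowski's inequality in $s$ completes the proof.
\end{proof}

The next lemma replaces $H$ by finitely many estimates. It is proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sample}
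With work $(2m)^{O(\Lambda^2)}$ one can compute $S\le(2m)^{O(\Lambda^2)}$ linear maps $\widehat H_k$ into symmetric matrices such that, with probability at least $0.9$,
\[
\sum_{l=1}^m|\widehat H_k[e_l]w|^2\le A^2\quad(k\in[S],\ |w|=1),\qquad
\big(\E\|H_\zeta[u]\|^q\big)^{1/q}\le\max_k\|\widehat H_k[u]\|+5\gamma\quad(|u|\le2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We work on the event of Lemma~\ref{lem:sample}.

\textbf{Part (i).} For a unit vector $w$, the map $u\mapsto\widehat H_k[u]w$ has Frobenius norm at most $A$. So does its composition with $U_i$. Thus $N(d)\le A|d|$ and $\|\sum_l\widehat H_k[U_ie_l]^2\|\le A^2$. For symmetric $m\times m$ matrices $B_l$, \citet[Theorem~4.1]{Tropp} shows that
\[
\Pr\Big\{\Big\|\sum_lG_lB_l\Big\|\ge t\Big\}\le2m\exp\Big(-\frac{t^2}{2\|\sum_lB_l^2\|}\Big).
\]
Take $s_0=\gamma/(A\sqrt{2\log(4mSI)})$. A union bound gives $\Pr\{a^\circ\in C\}\ge1/2$ for $C=\{N\le\gamma\}$. Since $C$ is symmetric,
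\[
\Pr\{a^\circ\in a^*+C\}=e^{-|a^*|^2/(2s_0^2)}\,\E\big[\cosh(s_0^{-2}a^{*\top}a^\circ)\,1_{\{a^\circ\in C\}}\big]\ge\tfrac12e^{-1/(2s_0^2)}=p_0.
\]
The lower bound on $p_0$ follows from $A^2/\gamma^2=O(\Lambda^8)$.

\textbf{Part (ii).} Let $u_i=U_id$, and let $Z$ be centered Gaussian with covariance $\Gamma_{ij}=u_i^\top\Sigma u_j$, independent of everything else. Fix $\beta$ and a 1-Lipschitz function $f$. Define
\[
h(y)=\E f\Big(\eta\log\sum_ie^{(y_i-\beta_i)/\eta}+\eta G_0\Big).
\]
The Gaussian smoothing of $f$ has first and second derivatives bounded by $1$ and $1/\eta$. Therefore
\[
|h(y)-f(\max(y-\beta))|\le\eta\ell,\qquad\sum_i|\partial_ih|\le1,\qquad\sum_{i,j}|\partial_{ij}h|\le3/\eta.
\]
Replacing $\xi$ by $\zeta$ changes each of the two maxima by at most $\eta\sqrt{2\log(2I)}\le2\eta\ell$ in $L^1$. These replacements cost at most $6\eta\ell=\delta/8$ in total.

For $t\in[0,\pi/2]$, let $w_j=U_j(a+d\sin t)$ and $V_j(t)=w_j^\top\zeta+Z_j\cos t$. Note that $|w_j|\le1$. It remains to show that $|\E h(V(\pi/2))-\E h(V(0))|\le\delta/8$. Differentiate in $t$, apply~\eqref{eq:stein} conditionally on $Z$, and integrate by parts in $Z$. This gives
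\begin{equation}\label{eq:interp}
\frac{d}{dt}\E h(V)=\cos t\,\Big(\sum_{i,j}\E\big[\partial_{ij}h(V)\,(\tau_{u_i}^\top w_j-\Gamma_{ij}\sin t)\big]+\sum_i\E\big[r_{u_i}\partial_ih(V)\big]\Big).
\end{equation}
The last sum is at most $\gamma$ in absolute value. Applying~\eqref{eq:stein} to $y\mapsto w_j^\top y$ gives
\[
\big|\E\tau_{u_i}^\top w_j-\Gamma_{ij}\sin t\big|=\big|u_i^\top\Sigma U_ja-\E[r_{u_i}w_j^\top\zeta]\big|\le2\gamma.
\]
Lemma~\ref{lem:sample} and $N(d)\le3\gamma$ give $(\E\|H_\zeta[u_i]\|^q)^{1/q}\le8\gamma$. Since $I^{2/q}\le e$ and $q<4\ell$, Lemma~\ref{lem:stein} yields
\[
\E\max_{i,j}\big|w_j^\top(\tau_{u_i}-\E\tau_{u_i})\big|\le I^{2/q}\,q\sqrt{2K}\cdot8\gamma\le124\sqrt K\,\ell\gamma.
\]
So the expression in parentheses in~\eqref{eq:interp} has absolute value at most
\[
(3/\eta)\,126\sqrt K\,\ell\gamma+\gamma\le400\sqrt K\,\ell\gamma/\eta=\delta/8.
\]
Integrating over $t$ completes the proof.
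\end{proof}

\section{A Branching Sequential Convex Algorithm}\label{sec:alg}
We fix a cost target $v$ and look for a feasible decision that meets it. Let $B=(2+\sqrt I)/\psi(\varepsilon)+16I/\delta$. We may assume that some $x\in\X$ has $c^\top x\le v$. Define
\begin{gather*}
\Z_0=\big\{(a,\beta)\colon a=\lambda a_1(x),\ \beta\le\lambda b(x),\ \|\beta\|_\infty\le B\text{ for some }\lambda\ge0,\ x\in\X\text{ with }c^\top x\le v\big\},\\
\Phi(a,\beta)=|a|^2+\frac{\delta}{32IB^2}|\beta|^2.
\end{gather*}
The set $\Z_0$ is described by linear inequalities in $(\lambda,\lambda x,\beta)$. So minimizing $\Phi$ over $\Z_0$ with added linear cuts is a convex QP. Good decisions are represented in $\Z_0$ as follows.

\begin{lemma}\label{lem:bench}
Suppose that $x^*$ is feasible at $(\psi(\varepsilon),\theta+\delta)$, $c^\top x^*\le v$, and $a_1(x^*)\ne0$. Then some $(a^*,\beta^*)\in\Z_0$ satisfies $\Phi(a^*,\beta^*)\le1$ and $\Theta_{\psi(\varepsilon)}(a^*,\beta^*)\ge\theta+7\delta/8$.
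\end{lemma}
\begin{proof}
Choose $\lambda$ so that $a^*=\lambda a_1(x^*)$ has norm $1-\delta/32$, and let $Y=Y(a^*)$. By~\eqref{eq:crit} and $\theta+\delta\le2$, we have $\Theta_{\psi(\varepsilon)}(a^*,\lambda b(x^*))\ge\theta+15\delta/16$. Subtracting a multiple of $\one$, we find $\beta'\le\lambda b(x^*)$ at which this budget equals $\theta+15\delta/16$.

This budget is positive, so $\Pr\{Y_i\le\beta_i'\}>1/2$, and Cantelli's inequality gives $\beta_i'\ge-1$. It is also at most $2$, so~\eqref{eq:lip} gives $\min_i\beta_i'\le(2+\sqrt I)/\psi(\varepsilon)$. Let $\beta_i^*=\min\{\beta_i',B\}$. Then
\[
0\le\max(Y-\beta^*)-\max(Y-\beta')\le\big(2\|Y\|_\infty-16I/\delta\big)_+\le\frac{\delta\|Y\|_\infty^2}{16I}.
\]
By~\eqref{eq:lip}, the budget falls by at most $\delta/16$. Finally, $\Phi(a^*,\beta^*)\le(1-\delta/32)^2+\delta/32\le1$.
\end{proof}

For frozen $a$, Lemma~\ref{lem:noise}(i) leads to a cutting plane in $\beta$. The proof is in Appendix~\ref{app:sampling}.

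\begin{lemma}\label{lem:cut}
Let $|a|\le1$, $\|\beta\|_\infty\le B$ and $\alpha\in(0,1)$. With work $\mathrm{poly}(m,I,1/\delta,1/\alpha)$ and error probability at most $\alpha$, one can either certify that $\Theta_\varepsilon(a,\beta)>\theta$, or find $w$ with $|w|\le2$ such that
\[
w^\top(\beta'-\beta)\ge\delta/30\quad\text{whenever }\|\beta'\|_\infty\le B\text{ and }\Theta_\varepsilon(a,\beta')\ge\theta+5\delta/8.
\]
\end{lemma}

Algorithm~\ref{alg} explores a tree of polyhedra. A child is its parent with one more linear cut in the variables $(a',\beta')$. The tree branches only to guess which covariance in~\eqref{eq:freeze}, if any, is too large.

\begin{algorithm}[ht]
\caption{Branching sequential convex algorithm with cost target $v$}\label{alg}
\begin{algorithmic}[1]
\State If some $x\in\X$ has $a_1(x)=0$, $b(x)\ge0$ and $c^\top x\le v$, return it.
\State Compute $N$ by Theorem~\ref{thm:clt}. Draw $\lceil3/p_0\rceil$ independent centers $a^\circ$. For each center, explore the tree rooted at $\Z_0$, applying Steps 3--6 to every node $\Z$.
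\State Compute the minimizer $(a,\beta)$ of $\Phi$ over $\Z$. Discard $\Z$ if it is empty or $\Phi(a,\beta)>1$.
\State If $N(a-a^\circ)>2\gamma$, use an extreme eigenvector to find a linear function $\chi\le N$ with $\chi(a-a^\circ)=N(a-a^\circ)$. Create one child, with the \emph{center cut} $\chi(a'-a^\circ)\le\gamma$, and skip Steps 5--6.
\State Apply Lemma~\ref{lem:cut}. If it certifies $\Theta_\varepsilon(a,\beta)>\theta$, return the decision $x$ that generates $(a,\beta)$.
\State Otherwise create one child with the \emph{right-hand-side cut} $w^\top(\beta'-\beta)\ge\delta/30$. For each $i,j\in[I]$ and each sign, create one child with the \emph{covariance cut} $\pm(U_i(a'-a))^\top\Sigma\,U_ja\ge\gamma$.
\State If all trees are exhausted, report failure.
\end{algorithmic}
\end{algorithm}

We state the guarantee in the original units.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:norm} and~\ref{as:lc} hold. Fix $\varepsilon\in(0,1/2]$, and let $\theta\ge0$, $\delta\in(0,1]$ and $\Lambda=(1+\log I)/\delta$. With probability at least $0.8$, Algorithm~\ref{alg} has all of the following properties.
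\begin{itemize}
\item[(i)] Its work is $(2m)^{O(\Lambda^{10})}$ times a polynomial in the size of the instance. Each QP has size polynomial in that of the instance and in $1/\delta$.
\item[(ii)] Any decision that it returns is feasible at $(\varepsilon,\theta)$ and costs at most $v$.
\item[(iii)] It returns a decision if some $x^*$ with $c^\top x^*\le v$ is feasible at $(\psi(\varepsilon),\theta+\delta\sigma)$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $\alpha$ in Lemma~\ref{lem:cut} as $0.05$ divided by the bound on the number of nodes in Part~1, and abort if that bound is exceeded. With probability at least $0.85$, the event of Theorem~\ref{thm:clt} holds and every call of Lemma~\ref{lem:cut} is correct. We assume this from now on.

\textbf{Part 1: work.} Let $z$ and $z'$ minimize $\Phi$ at a node and at one of its children. Since $z'$ lies in the convex parent set, first-order optimality gives $\Phi(z')\ge\Phi(z)+\Phi(z'-z)$. The center, covariance and right-hand-side cuts force, respectively,
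\[
|a'-a|\ge\gamma/A,\qquad|a'-a|\ge\gamma/2,\qquad|\beta'-\beta|\ge\delta/60.
\]
Nodes that are not discarded have $0\le\Phi\le1$. So a path of such nodes has length at most $L=\mathrm{poly}(I,1/\delta)$ and contains at most $4/\gamma^2$ covariance cuts. A path is determined by its length and by the positions and types of its covariance cuts. Hence one tree has at most
\[
1+(2I^2+1)(L+1)(1+2I^2L)^{4/\gamma^2}=\exp(O(\Lambda^5))
\]
nodes, including discarded ones. There are $(2m)^{O(\Lambda^{10})}$ trees, which proves (i).

\textbf{Part 2: feasibility.} A decision returned in Step~1 satisfies the rows for every $\xi$. Suppose that $x$ is returned in Step~5, with multiplier $\lambda$. Then $|a|\le1$ and
\[
\lambda\,\Theta_\varepsilon(g(x,\xi))\ge\Theta_\varepsilon(a,\beta)>\theta\ge\lambda\theta|a_1(x)|.
\]
Thus $\lambda>0$ and $\Theta_\varepsilon(g(x,\xi))>\theta|a_1(x)|$. If $\theta|a_1(x)|>0$, feasibility follows from~\eqref{eq:crit}. Otherwise $\theta=0$ or $g(x,\cdot)$ is constant. A positive budget gives $\Ph\{g(x,\xi)>0\}<\varepsilon$, which suffices in both cases.

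\textbf{Part 3: success.} If $a_1(x^*)=0$, Step~1 succeeds. Otherwise take $z^*=(a^*,\beta^*)$ from Lemma~\ref{lem:bench}. Except with probability $e^{-3}<0.05$, some center satisfies $N(a^*-a^\circ)\le\gamma$. Consider a node of its tree that contains $z^*$, as the root does. The node is not discarded, because $\Phi(z^*)\le1$. We claim that, unless it returns a decision, one of its children contains $z^*$.

A center cut holds at $z^*$ because $\chi(a^*-a^\circ)\le N(a^*-a^\circ)\le\gamma$. If Step~6 is reached, then $N(a^*-a)\le3\gamma$. If the second condition in~\eqref{eq:freeze} fails, $z^*$ satisfies a covariance cut. If it holds, then~\eqref{eq:key} gives $\Theta_\varepsilon(a,\beta^*)\ge\theta+5\delta/8$, so $z^*$ satisfies the right-hand-side cut. This proves the claim. Since the tree is finite, some node returns a decision.
\end{proof}

For a positive radius, the slack in the radius can be moved into the risk level.

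\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:norm} and~\ref{as:lc} hold. Fix $\varepsilon\in(0,1/2]$, and let $\theta>0$, $\Delta\in(0,\psi(\varepsilon))$ and $\tau>0$. Suppose that $v^*(\psi(\varepsilon)-\Delta,\theta)<\infty$. With probability at least $2/3$, one can compute $x$ that is feasible at $(\varepsilon,\theta)$ and satisfies
\[
v^*(\varepsilon,\theta)\le c^\top x\le v^*(\psi(\varepsilon)-\Delta,\theta)+\tau.
\]
The work is as in Theorem~\ref{thm:main}(i) with $\Lambda=\sigma(1+\log I)/(\theta\Delta)$, times a polynomial in $\log(2+D_c/\tau)$. Here $D_c$ is the range of $c^\top x$ over $\X$.
\end{corollary}
\begin{proof}
By~\eqref{eq:Theta}, the ratio $\Theta_r(M)/r$ is nondecreasing in $r$. So a decision feasible at $(\psi(\varepsilon)-\Delta,\theta)$ is feasible at $(\psi(\varepsilon),(1+\Delta)\theta)$. Apply Theorem~\ref{thm:main} with $\delta=\Delta\theta/\sigma$ and bisect on $v$. The error probability of each step is reduced by decreasing $\alpha$ and repeating the call.
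\end{proof}

\section{Limits of Approximation}\label{sec:hard}
An instance of Label Cover is a bipartite multigraph with edge set $\Ed$ and an alphabet $[R]$. Each edge $e$ has a left end $u(e)$, a right end $w(e)$, and a map $\pi_e\colon[R]\to[R]$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u(e)$ to that of $w(e)$. The value of the instance is the largest fraction of edges that a labeling satisfies. For every $\omega>0$ there is $R$ such that it is NP-hard to distinguish value $1$ from value at most $\omega$ \citep{ALMSS,Raz}.

Both reductions below use the polytope
\[
\X=\Big\{y\ge0\colon\sum_{r\in[R]}y_{v,r}=1\text{ for each vertex }v,\quad y_{u(e),r}\le y_{w(e),\pi_e(r)}\text{ for all }e,r\Big\}.
\]
It contains the uniform vector, and the indicator vector of any labeling that satisfies all edges. The \emph{$(\varepsilon',\varepsilon)$ gap problem} is to distinguish DRCCPs that are feasible at $(\varepsilon',\theta)$ from those that are infeasible even at $(\varepsilon,0)$. Under Assumptions~\ref{as:norm} and~\ref{as:lc}, Theorem~\ref{thm:main} solves it with quasi-polynomial work for fixed $\varepsilon'<\psi(\varepsilon)$ and polylogarithmic $\sigma/\theta$.

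\subsection{The Roles of the Common Norm, the Metric and the Radius}
\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon'<\varepsilon<1$ and $\kappa>0$. There is a constant $\theta_0>0$ such that the $(\varepsilon',\varepsilon)$ gap problem is NP-hard in each of the following classes. In each class, $\Ph$ is a product of exponential and uniform laws of variance at most one.
\begin{itemize}
\item[(a)] $p=2$, $\theta=\theta_0$, and $|a_i(x)|\le(1+\kappa)|a_j(x)|$ for all $i,j$ and $x\in\X$.
\item[(b)] $p=1$ or $p=\infty$, $\theta=\theta_0$, and the rows have a common dual norm.
\item[(c)] Assumption~\ref{as:norm} holds and $\theta=I^{-\kappa}$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $\omega$ with $\exp(-\varepsilon'/(33\omega))<1-\varepsilon$, and take a Label Cover instance for this $\omega$. Let $\mu=1/(2R)$, and choose an integer $b_0$ with $4|\Ed|/\varepsilon'\le e^{b_0}\le12|\Ed|/\varepsilon'$. For $k=(e,r)$, write $x_k=y_{w(e),r}$ and create the row
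\[
g_k=x_k(\xi_k-b_0)-\mu+\rho_k,
\]
where the $\xi_k$ are independent standard exponential variables. The padding term $\rho_k$ uses further independent coordinates $\xi_l'$:
\begin{itemize}
\item In (a), $\rho_k=\lceil\kappa^{-1/2}\rceil\xi_0'$.
\item In (b), $\rho_k=\xi_0'$ for $p=1$ and $\rho_k=(1-x_k)\xi_0'$ for $p=\infty$. Every dual norm equals one.
\item In (c), $\rho_k=\sum_{l\ne k}x_l\xi_l'$. Every row has norm $|x|$.
\end{itemize}
The $\xi_l'$ are uniform on an interval around zero that is short enough to ensure $|\rho_k|\le\mu/2$.

Suppose the value is $1$, and take the indicator vector of a satisfying labeling. Exactly $|\Ed|$ of the $x_k$ equal one, and the others vanish. With probability at least $1-\varepsilon'/4$, all rows satisfy $g_k\le-\mu/2$. By~\eqref{eq:crit}, the decision is feasible at $(\varepsilon',\varepsilon'\mu/(4D))$, where $D$ is the largest dual norm of its rows. In (a) and (b), $D$ is bounded by a constant. In (c), $D=\sqrt{|\Ed|}$, and repeating the rows polynomially many times makes $I^{-\kappa}\le\varepsilon'\mu/(4D)$.

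Suppose the value is at most $\omega$, and let $y\in\X$. For each vertex put $L_v=\{r\colon y_{v,r}\ge1/R\}$, which is nonempty. Then $\pi_e(L_{u(e)})\subseteq L_{w(e)}$. Independent uniform labels from these sets satisfy $e$ with probability $1/|L_{w(e)}|$. By Jensen's inequality, $\sum_e|L_{w(e)}|\ge|\Ed|/\omega$. So at least $|\Ed|/\omega$ indices $k$ have $x_k\ge2\mu$. Such a row is violated when $\xi_k>b_0+1$, and these events are independent. The probability that all rows hold is therefore at most $\exp(-\varepsilon'/(33\omega))<1-\varepsilon$.
\end{proof}

Compare part (c) with Corollary~\ref{cor:main}. In the same class of instances, a radius of order $\sigma/\mathrm{polylog}(I)$ allows a relative loss of $o(\varepsilon)$ in the risk level. At radius $\sigma I^{-\kappa}$, every constant factor is NP-hard. In this sense the distributional ambiguity makes the problem easier.

\subsection{The Level $\psi(\varepsilon)$ Cannot Be Raised for Small Radii}
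The next reduction rests on the hardness of maximizing a norm over a polytope \citep{BR,Brieden}, which we rederive in the form needed.

\begin{proposition}\label{prop:psi}
Fix $\varepsilon\in(0,1/2]$ and $\varepsilon'\in(\psi(\varepsilon),1)$. For every sufficiently small constant $\theta>0$, the $(\varepsilon',\varepsilon)$ gap problem is NP-hard with $p=2$, $I=1$, and $\Ph$ a product of one standard exponential law and standard normal laws.
\end{proposition}
\begin{proof}
Let $\xi_0$ be standard exponential. The function
\[
\varrho(h,s)=\Pr\{h-\xi_0+sG_0>0\}=\E(1-e^{-h-sG_0})_+
\]
is continuous. For $h_0=-\log(1-\varepsilon)$ we have $\inf_s\varrho(h_0,s)=\psi(\varepsilon)$. Choose rational $h>h_0$ and $s>0$ with $\varrho(h,s)<\varepsilon'$. Since $\varrho(h,0)>\varepsilon$, there is $\omega>0$ with $\varrho(h,s')>\varepsilon$ for $0\le s'\le s\sqrt\omega$.

Take a Label Cover instance for this $\omega$. Repeat all edges equally often so that $|\Ed|$ is a square. Let $z_{e,r}=y_{u(e),r}/\sqrt{|\Ed|}$, and use the row $g=h-\xi_0+sz^\top G$. Its violation probability is $\varrho(h,s|z|)$. For $y\in\X$,
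\[
|z|^2\le\frac1{|\Ed|}\sum_{e,r}y_{u(e),r}\,y_{w(e),\pi_e(r)}.
\]
The right side is the expected fraction of edges satisfied by independent labels drawn from $y$. If the value is at most $\omega$, every decision therefore has violation probability above $\varepsilon$. If the value is $1$, some decision has $|z|=1$. Then $g$ has a fixed continuous law with $\Pr\{g>0\}<\varepsilon'$, so $\Theta_{\varepsilon'}(g)$ is a positive constant. The decision is feasible at $(\varepsilon',\theta)$ for all $\theta\le\Theta_{\varepsilon'}(g)/\sqrt{1+s^2}$.
\end{proof}

Thus, unless NP has randomized quasi-polynomial-time algorithms, no level above $\psi(\varepsilon)$ can be reached in quasi-polynomial time for all constant radii. Under Assumptions~\ref{as:norm} and~\ref{as:lc}, Corollary~\ref{cor:main} reaches every level below $\psi(\varepsilon)$, however many rows there are.

\appendix
\section{Sampling Arguments}\label{app:sampling}
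We use the fact that a centered log-concave random variable of variance at most two has sixth moment bounded by a universal constant.

\subsection{Proof of Lemma~\ref{lem:sample}}
\textbf{Step 1: finitely many points suffice.} Lemma~\ref{lem:stein}(i) gives $\|H_y[u]\|\le A|u|$. Let
\[
\pi=(\gamma/(2A))^q,\qquad S=\big\lceil\pi^{-1}\big(m\log(1+4A/\gamma)+3\big)\big\rceil\le(2m)^{O(\Lambda^2)}.
\]
Draw $y_1,\dots,y_S$ independently from $\nu$. Fix a $(\gamma/A)$-net of the ball of radius two with at most $(1+4A/\gamma)^m$ points. For each net point $u$, choose $z_u$ with
\[
\Pr\{\|H_\zeta[u]\|>z_u\}\le\pi\le\Pr\{\|H_\zeta[u]\|\ge z_u\}.
\]
Then $(\E\|H_\zeta[u]\|^q)^{1/q}\le z_u+2A\pi^{1/q}=z_u+\gamma$. By a union bound, except with probability $e^{-3}<0.05$, every net point satisfies $\max_k\|H_{y_k}[u]\|\ge z_u$. Moving to the nearest net point changes $\|H_y[u]\|$ by at most $\gamma$ for every $y$. Hence
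\begin{equation}\label{eq:net}
\big(\E\|H_\zeta[u]\|^q\big)^{1/q}\le\max_k\|H_{y_k}[u]\|+3\gamma\qquad\text{for all }|u|\le2.
\end{equation}

\textbf{Step 2: estimating the Hessians.} Fix $y=y_k$ and $1\le t<T$. Draw $\xi^1,\dots,\xi^4$ independently from $\Ph_{y,\eta}$. For $j=1,2$, obtain $\zeta^j$ by adding fresh noise $\eta G$ to $\xi^j$ and running $t-1$ steps of the chain $\sP$. Then $\E[\zeta^j\mid\xi^j]=F(\xi^j)$, with $F$ as in~\eqref{eq:hess}. Conditioning on $\xi^1$ shows that
\[
\eta^{-4}(\zeta^1-\zeta^2)_l\,(\xi^1-\xi^3)(\xi^1-\xi^4)^\top
\]
has mean $M_l$ given $y$. Unconditionally, each $\xi^j$ has law $\Ph$ and each $\zeta^j$ has law $\nu$. So every entry of this matrix has second moment $O(\eta^{-8})$.

Average $n_0$ conditionally independent copies, sum over $t$, multiply by $\eta^2$, and symmetrize. This defines $\widehat H_k[e_l]$. With $\|\cdot\|_F$ the Frobenius norm,
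\[
\E\sum_{k,l}\|\widehat H_k[e_l]-H_{y_k}[e_l]\|_F^2=O\big(Sm^3T^2\eta^{-4}/n_0\big).
\]
For a suitable $n_0\le(2m)^{O(\Lambda^2)}$, Markov's inequality makes the sum at most $\gamma^2$ with probability $0.95$. The first claim of the lemma then follows from Lemma~\ref{lem:stein}(i) and $2\eta T+\gamma\le A$. Also $\|\widehat H_k[u]-H_{y_k}[u]\|\le\gamma|u|$, so the second claim follows from~\eqref{eq:net}. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}
Write $\Theta(\beta)=\Theta_\varepsilon(a,\beta)$ and $\widetilde\Theta(\beta)=\E\Theta(\beta+\eta G)$, where now $G$ is standard Gaussian in $\R^I$. Both functions are nondecreasing and 1-Lipschitz for $\|\cdot\|_\infty$. By Lemma~\ref{lem:noise}(i), both are log-concave. Furthermore,
\[
|\widetilde\Theta-\Theta|\le2\eta\ell=\delta/24,\qquad
\nabla\widetilde\Theta(\beta)=\eta^{-1}\E\big[G\,(\Theta(\beta+\eta G)-\Theta(\beta))\big].
\]

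To estimate $\Theta(\beta)$, evaluate~\eqref{eq:Theta} on the empirical law of $n_0$ samples of $M=\max(Y(a)-\beta)$. By~\eqref{eq:lip}, the expected error is at most $n_0^{-1/2}\int\sqrt{F_M(1-F_M)}$, where $F_M$ is the distribution function of $M$. This integral is polynomial in $I$, uniformly in $\beta$, because $|M+\min_i\beta_i|\le\|Y(a)\|_\infty$ and $\E\|Y(a)\|_\infty^4=O(I)$. Averaging over samples of $G$ then estimates $\widetilde\Theta$ and $\nabla\widetilde\Theta$. By Markov's inequality, all the polynomially many estimates below reach their stated accuracy with probability $1-\alpha$, within the stated work.

Estimate $\Theta(\beta)$ to accuracy $\delta/8$. If the estimate exceeds $\theta+\delta/8$, certify $\Theta(\beta)>\theta$. Otherwise $\Theta(\beta)\le\theta+\delta/4$, so $\widetilde\Theta(\beta)<\theta+\delta/3$. On the other hand, \eqref{eq:lip} gives $\widetilde\Theta(\beta+2B\one)\ge2-\delta/24>\theta+\delta/2$. A grid search over $s\in[0,2B]$, with step and accuracy $\delta/100$, therefore finds $\bar\beta=\beta+s\one$ with
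\[
\theta+\delta/3\le\widetilde\Theta(\bar\beta)\le\theta+\delta/2.
\]
Let $w_0=\nabla\widetilde\Theta(\bar\beta)$, so that $w_0\ge0$ and $\|w_0\|_1\le1$. If $\Theta(\beta')\ge\theta+5\delta/8$, then $\widetilde\Theta(\beta')\ge\widetilde\Theta(\bar\beta)+\delta/12$. Log-concavity gives
\[
w_0^\top(\beta'-\beta)\ge w_0^\top(\beta'-\bar\beta)\ge\widetilde\Theta(\bar\beta)\log\Big(1+\frac{\delta}{12\,\widetilde\Theta(\bar\beta)}\Big)\ge\frac\delta3\log\frac54\ge\frac\delta{14}.
\]
Return an estimate $w$ with $\|w-w_0\|_1\le\delta/(60B)$. Then $|w|\le2$. Since $\|\beta'-\beta\|_\infty\le2B$, we get $w^\top(\beta'-\beta)\ge\delta/14-\delta/30\ge\delta/30$. \qed

\section{The Expansion of $\psi$}\label{app:psi}
Let $\varepsilon\to0$ and $h=-\log(1-\varepsilon)\sim\varepsilon$. For $s>0$, put $z=h/s$ and $C(s)=\E(e^{sG_0-h}-1)_+$. Then $\varepsilon-\psi(\varepsilon)$ is the supremum over $s$ of
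\[
D(s):=\varepsilon-\E(1-e^{sG_0-h})_+=(1-\varepsilon)(e^{s^2/2}-1)-C(s).
\]
The inequality $e^t-1\ge t$ and a shift of the Gaussian density give
\[
s\,\E(G_0-z)_+\le C(s)\le e^{-z^2/2}\,\E(e^{sG_0}-1)_+.
\]

For the lower bound, fix $\kappa>0$ and take $z^2=(2+\kappa)\log(1/\varepsilon)$. Then $C(s)=O(s\varepsilon^{1+\kappa/2})=o(s^2)$, so $D(s)\sim\varepsilon^2/((4+2\kappa)\log(1/\varepsilon))$.

For the upper bound, suppose $D(s)>0$. Then $\E(1-e^{sG_0})_+<\varepsilon$, which forces $s=O(\varepsilon)$. Also $C(s)\le s^2$, so $\E(G_0-z)_+=O(\varepsilon)$. Hence $z^2\ge(2-o(1))\log(1/\varepsilon)$, and
\[
D(s)\le(1+o(1))\frac{h^2}{2z^2}\le(1+o(1))\frac{\varepsilon^2}{4\log(1/\varepsilon)}.
\]
Letting $\kappa\to0$ in the lower bound gives $\varepsilon-\psi(\varepsilon)\sim\varepsilon^2/(4\log(1/\varepsilon))$.

\end{document}
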